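# Null distribution and false alarm control for online kernel changepoint detection with data-driven forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

The OKAFF detector of Jiang and Bodenham (2026) monitors the squared norm of a discounted kernel mean and learns its forgetting factor $\lambda_t$ by gradient descent. Its null theory requires deterministic factors with $t(1-\lambda_t)\to0$, so it does not cover the algorithm itself. We remove both restrictions. On a clock computed from the factors, the standardized kernel mean converges to an Ornstein–Uhlenbeck process if and only if its memory diverges, however the factors depend on past data. We also give a threshold that controls the false alarm probability for every such rule. Under the original assumptions it has order $\sqrt{t^{-1}\log\log t}$ instead of $\sqrt{t^{-1}\log t}$, with the optimal constant. For the gradient rule with learning rate $\eta$ and upper limit $\ell_2$, we prove that the memory has order $(1-\ell_2+\sqrt\eta)^{-1}$ up to logarithms, so the limit theorem applies to OKAFF. At deterministic times on this scale, the original limit laws hold when $\eta=o((1-\ell_2)^2)$, and this condition is sharp.

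*Keywords:* Adaptive forgetting factor, kernel methods, law of the iterated logarithm, online changepoint detection, random time change

## 1 Introduction

Since the control charts of Page (1954) and Roberts (1959), sequential detectors have been calibrated through the behaviour of their statistic when nothing changes. Kernel mean embeddings (Gretton et al., 2012) extend such charts to general changes in distribution.

The null theory of kernel detectors has mostly been developed for windows or weights chosen in advance. Li et al. (2019) and Wei and Xie (2026) analyse comparisons between recent windows and reference blocks. Keriven et al. (2020) treat two moving averages with constant forgetting factors. Kalinke and Gavioli-Akilagun (2025) bound the false alarm probability on a dyadic grid of windows. Boniece et al. (2026) obtain the limiting run-length distribution for a large class of deterministic window schemes under serial dependence.

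A learned forgetting factor is harder to analyse, because the weights depend on the observations they multiply. Gradient adaptation of this kind appears in Benveniste et al. (1990), Anagnostopoulos et al. (2012) and Bodenham and Adams (2017). Kushner and Yang (1995) study it by averaging, which requires the factor to move slowly relative to the memory. The closest work is Jiang and Bodenham (2026), hereafter JB, who introduce OKAFF. Their Theorems 1 and 2 give weighted chi-squared and normal limits, and their Theorem 3 gives a time-uniform threshold. All three assume deterministic factors with $t(1-\lambda_t)\to0$, and JB use them only as a guide for the adaptive procedure.

We extend these results to data-driven factors. The starting point is that a discounted mean is a normalized martingale, although its weights are not predictable. Theorems 1–3 combine this with established ideas: measuring time by accumulated conditional variance (Lai and Siegmund, 1983), and joining exponential bounds across epochs (Darling and Robbins, 1967; Howard et al., 2021). Most of the work lies in Theorems 4 and 5, which analyse the gradient recursion without assuming separated time scales. We know of no earlier null limit theorem for this recursion in that regime.

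Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material, Section 5.

## 2 Preliminaries

### 2.1 Changepoint detection

We work under the no-change hypothesis: $X_1,X_2,\ldots$ are i.i.d. with law $p$ and generate the filtration $(\mathcal F_t)$. Let $K$ be a continuous positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and assume $\mathbb EK(X_1,X_1)<\infty$. Put
$$Y_t=K(X_t,\cdot),\quad \mu=\mathbb EY_1,\quad \xi_t=Y_t-\mu,\quad \Sigma=\mathbb E[\xi_1\otimes\xi_1],\quad \nu=\langle\Sigma\mu,\mu\rangle .$$
We exclude the trivial case $\Sigma=0$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $G$ has law $N(0,\Sigma)$. Random Fourier features are covered by conditioning on the frequencies.

### 2.2 Forgetting rules

**Definition 1.** A *forgetting rule* is a sequence of $\mathcal F_t$-measurable variables $\lambda_t\le1$, each bounded below by a positive constant that may depend on $t$.

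Define
$$a_{i,t}=\prod_{s=i}^{t-1}\lambda_s,\qquad W_t=\sum_{i\le t}a_{i,t},\qquad V_t=\sum_{i\le t}a_{i,t}^2,\qquad N_t=\sum_{i\le t}a_{i,t}\xi_i .$$
Both $W_t$ and $V_t$ measure the memory, and $1\le V_t\le W_t\le t$. The weighted mean is $\bar Y_t=\mu+N_t/W_t$, and the detection statistic is $S_t=\|\bar Y_t\|^2$. With
$$\delta_t=V_t/W_t^2\le1/V_t,\qquad u_t=\|\mu\|^2+\delta_t\operatorname{tr}\Sigma,\qquad R_t=N_t/\sqrt{V_t},$$
we have
$$S_t-u_t=2\sqrt{\delta_t}\,\langle\mu,R_t\rangle+\delta_t\big(\|R_t\|^2-\operatorname{tr}\Sigma\big).\tag{1}$$
For a deterministic rule, $u_t=\mathbb ES_t$.

OKAFF uses the *gradient rule*
$$\lambda_t=\Pi_{[\ell_1,\ell_2]}(\lambda_{t-1}-\Delta_t),\qquad \Delta_t=2\eta\langle\nabla\bar Y_{t-1},\bar Y_{t-1}-Y_t\rangle,\qquad t\ge2.\tag{2}$$
Here $\Pi$ is projection, $\eta>0$, $\lambda_1\in[\ell_1,\ell_2]$, and $\nabla$ is the derivative under a common shift of all past factors. We allow $0<\ell_1<\ell_2\le1$.

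### 2.3 Martingale tools

Let $(D_i)$ be martingale differences in a separable Hilbert space with $\|D_i\|\le b$. Theorems 3.5 and 3.4 of Pinelis (1994) give
$$\mathbb P\Big(\max_{t\le n}\Big\|\sum_{i\le t}D_i\Big\|>x\Big)\le2e^{-x^2/(2nb^2)}\tag{3}$$
and, if $\sum_i\mathbb E[\|D_i\|^2\mid\mathcal F_{i-1}]\le v$,
$$\mathbb P\Big(\sup_t\Big\|\sum_{i\le t}D_i\Big\|>\sqrt{2vx}+\frac{bx}3\Big)\le2e^{-x}.\tag{4}$$

We also use two limit theorems.

*Functional central limit theorem* (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Consider square-integrable martingale difference arrays in $\mathbb R^k$, summed up to stopping times that are nondecreasing and right-continuous in $y\ge0$. Suppose that, for each $y$, the conditional covariances sum to $y\Gamma+o_{\mathbb P}(1)$ and the conditional Lindeberg condition holds. Then the sums converge to Brownian motion with covariance $\Gamma$.

*Law of the iterated logarithm* (Stout, 1970). Let $(m_t)$ be a real square-integrable martingale whose predictable variation $s_t^2$ diverges almost surely. Suppose its increments have predictable bounds that are almost surely $o(s_t/\sqrt{\log\log s_t^2})$. Then $\limsup m_t/\sqrt{2s_t^2\log\log s_t^2}=1$ almost surely.

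## 3 Null theory for data-driven forgetting

The weight $a_{i,t}$ may depend on $X_i,\ldots,X_{t-1}$. However, $a_{i,t}=w_i/w_t$, where $w_i=1/a_{1,i}$ is predictable and nondecreasing. Thus
$$R_t=\frac{M_t}{\sqrt{Q_t}},\qquad M_t=\sum_{i\le t}w_i\xi_i,\qquad Q_t=\sum_{i\le t}w_i^2=w_t^2V_t\ge t,\tag{5}$$
and $(M_t)$ is a martingale. We define the *intrinsic clock* and its inverse by
$$A_t=\log Q_t=\log V_t+2\sum_{s=1}^{t-1}\log(1/\lambda_s),\qquad \tau(r)=\min\{t\ge1:A_t>r\}.$$
The clock can be updated in constant time per observation.

By (1), whenever $R_t\xrightarrow{d}G$ and $V_t\to\infty$ in probability,
$$\frac{S_t-u_t}{\sqrt{\delta_t}}\xrightarrow{d}N(0,4\nu)\ \text{ if }\nu>0,\qquad \frac{S_t-u_t}{\delta_t}\xrightarrow{d}\sum_j\sigma_j(Z_j^2-1)\ \text{ if }\nu=0,\tag{6}$$
where the $Z_j$ are independent standard normal variables. These are the limit laws of JB.

In the next two theorems the rule may vary along a sequence, whose index we suppress, while $p$ and $K$ are fixed. Let $B$ be Brownian motion in $\mathcal H$ with covariance $\Sigma$. Then $U(s)=e^{-s/2}B(e^s)$ is a stationary Ornstein–Uhlenbeck process.

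**Theorem 1.** *Let $r\to\infty$ be deterministic. Then $(R_{\tau(r+s)})_{s\in\mathbb R}$ converges in distribution to $U$ in the Skorokhod topology if and only if $V_{\tau(r+s)}\to\infty$ in probability for every $s\in\mathbb R$.*

*In that case (6) holds at $t=\tau(r)$. If also $\nu>0$ and $L>0$, the alarm time $T=\inf\{t\ge\tau(r):|S_t-u_t|>2L\sqrt{\nu\delta_t}\}$ satisfies*
$$A_T-r\xrightarrow{d}\inf\{s\ge0:|U_1(s)|>L\},\tag{7}$$
*where $U_1$ is the real stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$.*

The condition holds for any single rule with $\lambda_t\to1$ almost surely, at any rate. The limit in (7) depends only on $L$, so one calibration on the intrinsic clock serves all such rules, kernels and laws.

The clock is unnecessary when the memory is asymptotically deterministic.

**Theorem 2.** *Let $n\to\infty$ and $1\le k=o(n)$ be deterministic integers. Suppose that there are deterministic $v_t$ with*
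$$\min_{k<t\le n}v_t\to\infty,\qquad \max_{k<t\le n}|V_t/v_t-1|\xrightarrow{\mathbb P}0 .$$
*Then $R_n\xrightarrow{d}G$, and (6) holds at $t=n$.*

Taking $v_t=V_t$ and $k=\lfloor\sqrt n\rfloor$ covers every deterministic sequence with $\lambda_t\to1$.

For the false alarm probability, suppose that $\sup_xK(x,x)\le\kappa$ and fix $\alpha\in(0,1)$. Put
$$r_j=\frac j{\log(j+2)},\qquad x_j=\log\frac{8j(1+\log_2j)^3}{\alpha}.$$
At time $t$, let $j$ be the least positive integer with $r_j\ge A_t$, and set
$$\beta_t(v,b)=e^{(r_j-A_t)/2}\Big(\sqrt{2vx_j}+\frac{bx_j}{2\sqrt{\min(V_t,j)}}\Big),\qquad \varepsilon_t=2\sqrt{\delta_t}\,\beta_t(\nu,2\kappa)+\delta_t\,\beta_t(\operatorname{tr}\Sigma,2\sqrt\kappa)^2 .$$

**Theorem 3.** *For every forgetting rule,*
$$\mathbb P\big(|S_t-u_t|>\varepsilon_t\text{ for some }t\ge1\big)<\alpha .$$
*If $\nu>0$ and $(\log A_t)/V_t\to0$ almost surely, then almost surely*
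$$\varepsilon_t\sim\sqrt{8\nu\delta_t\log A_t},\qquad \limsup_{t\to\infty}\frac{|S_t-u_t|}{\varepsilon_t}=1 .$$

In the second case, a threshold that is asymptotically smaller by any constant factor raises a false alarm with probability one.

**Example 1 (the regime of JB).** Let the rule be random or deterministic, with $t(1-\lambda_t)\to0$ almost surely. Since
$$0\le t-W_t\le t-V_t\le2\sum_{s<t}s(1-\lambda_s)=o(t),$$
we have $V_t\sim t$, $\delta_t\sim1/t$ and $A_t\sim\log t$. Theorem 2 therefore contains Theorems 1 and 2 of JB. For $\nu>0$, Theorem 3 gives $\varepsilon_t\sim\sqrt{8\nu t^{-1}\log\log t}$, whereas their threshold is asymptotic to $\kappa\sqrt{8t^{-1}\log t}$.

### 3.1 The gradient rule

Theorem 3 applies to (2) directly. To apply Theorem 1, we must show that the gradient steps do not destroy the memory. The difficulty is a feedback effect: a long memory makes $\nabla\bar Y_t$ large, which can cause a large drop in $\lambda_t$. We therefore bound the memory from both sides at once.

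In this subsection $\sup_xK(x,x)\le\kappa$, the value $\ell_1$ is fixed, and
$$\omega=1-\ell_2+\sqrt\eta .$$

**Theorem 4.** *Consider the gradient rule with $1-\lambda_1\le C_0\omega$. There are $c,\omega_0>0$, depending only on $p,K,\ell_1,C_0$, with the following property. If $\omega\le\omega_0$ and $\omega^{-1}\le n\le\exp(\omega^{-1/24})$, then with probability at least $1-1/n$, for all $t\le n$,*
$$1-\lambda_t\le2\omega\log^{21}n,\qquad c\min\Big\{t,\frac1{\omega\log^{21}n}\Big\}\le V_t\le W_t\le\frac{\log^{13}n}{\omega}.\tag{8}$$
*Consequently, all the limits in Theorem 1 hold for OKAFF whenever $\omega\to0$ and $r\to\infty$ with $r\le\exp(\omega^{-1/25})$.*

Theorem 4 needs no relation between $\eta$ and $1-\ell_2$. At deterministic times, their ratio decides whether the limit laws survive.

**Theorem 5.** *Consider the gradient rule with $\omega\to0$, at deterministic times $n\to\infty$.*

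1. *If $\eta=o((1-\ell_2)^2)$, then (6) holds at $t=n$ whenever $n=O(1/\omega)$ and $1-\lambda_1=O(\omega)$.*
2. *If $\eta\ge c_1(1-\ell_2)^2$ for some constant $c_1>0$, there are times $n\asymp1/\omega$ such that (6) fails at $t=n$ when $\lambda_1=1-1/n$.*
3. *If $\lambda_1=\ell_2$, $\omega^{-1}\le n\le\exp(\omega^{-1/24})$ and $\eta\log^8n\le(1-\ell_2)^2$, then (6) holds at $t=n$.*

The failure in part 2 occurs for every bounded kernel and every $p$ with $\Sigma\ne0$. The time change in Theorem 1 therefore cannot be dropped, even for OKAFF itself.

## 4 Conclusion

On the intrinsic clock, the null limit laws of OKAFF hold for every forgetting rule with diverging memory, including the gradient rule used in practice. False alarms can be controlled with no condition on the rule. As in JB's theorems, our thresholds involve null moments, here $\|\mu\|^2$, $\nu$ and $\operatorname{tr}\Sigma$. We have not studied their estimation or the detection delay. The exponents in Theorem 4 are not optimized, and we have not identified the limit law in part 2 of Theorem 5.

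## 5 Supplementary Material

Positive constants $c,C$ may change from line to line. They never depend on $\eta$, $\ell_2$ or the time indices.

### 5.1 Proof of Theorem 1

*Sufficiency.* For $y>0$, put
$$t(y)=\tau(r+\log y),\qquad \tilde w_i=e^{-r/2}w_i,\qquad B_r(y)=\sum_{i<t(y)}\tilde w_i\xi_i,$$
and let $B_r(0)=0$. Since $Q_t$ is predictable and $Q_t\ge t$, the index $t(y)-1$ is a bounded stopping time. From $Q_{t-1}=w_t^2(V_t-1)$ and $Q_{t(y)-1}\le ye^r$ we obtain
$$\max_{i\le t(y)}\tilde w_i^2=\tilde w_{t(y)}^2\le\frac y{V_{t(y)}-1}\xrightarrow{\mathbb P}0,\qquad y-\tilde w_{t(y)}^2\le\sum_{i<t(y)}\tilde w_i^2\le y.\tag{9}$$
Hence the conditional covariances sum to $y\Sigma+o_{\mathbb P}(1)$. With $\varphi(x)=\mathbb E[\|\xi_1\|^2;\|\xi_1\|>x]$, the conditional Lindeberg sum at level $\epsilon$ is at most $y\,\varphi(\epsilon/\tilde w_{t(y)})=o_{\mathbb P}(1)$.

Let $P_k$ be the projection onto the first $k$ eigenvectors of $\Sigma$. The functional central limit theorem gives $P_kB_r\xrightarrow{d}P_kB$. By Doob's inequality,
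$$\mathbb E\sup_{y'\le y}\|(I-P_k)B_r(y')\|^2\le4y\sum_{j>k}\sigma_j,$$
and the same holds for $B$. Therefore $B_r\xrightarrow{d}B$.

The omitted term $\tilde w_{t(y)}\xi_{t(y)}$ is a jump of $B_r$ at a time at most $y+\tilde w_{t(y)}^2$. Since $B$ is continuous, these terms vanish in probability, locally uniformly in $y$. By (5) and (9),
$$R_{t(y)}=\frac{B_r(y)+o_{\mathbb P}(1)}{\sqrt{y+o_{\mathbb P}(1)}}$$
locally uniformly on $(0,\infty)$. Setting $y=e^s$ gives the convergence to $U$.

Also $1/V_{t(y)}\le\tilde w_{t(y)}^2/y$. So $\delta_t$ and the clock increments $A_t-A_{t-1}=-\log(1-1/V_t)$ vanish locally uniformly along $t=t(y)$. Now (1) gives (6). For $\nu>0$, it also shows that the time-changed process $(S_t-u_t)/(2\sqrt{\nu\delta_t})$ converges to $\langle\mu,U\rangle/\sqrt\nu$, which has the law of $U_1$.

Almost surely, $U_1$ leaves $[-L,L]$ in finite time and crosses the boundary immediately on first reaching it. The exit time is thus almost surely continuous at the limit path. For the time-changed process, the exit time differs from $A_T-r$ by at most one clock increment. This proves (7).

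*Necessity.* The path $s\mapsto R_{\tau(r+s)}$ equals $R_t$ on an interval of length at least $1/V_t$. Suppose that, along a subsequence, $V_{\tau(r+s)}\le C$ with probability at least $c$. On this event, the value of the path at $s$ equals its value at one of the points $s\pm1/(3C)$. This is a closed condition on three coordinates, and it has probability zero under $U$ because $\Sigma\ne0$. The portmanteau theorem rules out convergence. ∎

### 5.2 Proof of Theorem 2

With $\gamma_t=1/V_t$, we have
$$R_t=\sqrt{1-\gamma_t}\,R_{t-1}+\sqrt{\gamma_t}\,\xi_t .$$
Put $\bar\gamma_t=1/v_t$. Choose deterministic $\epsilon\to0$ such that the event $\mathcal E=\{\max_{k<t\le n}|\gamma_t/\bar\gamma_t-1|\le\epsilon\}$ has probability tending to one. Let $\tilde\gamma_t$ be $\gamma_t$ clipped to $[(1-\epsilon)\bar\gamma_t,(1+\epsilon)\bar\gamma_t]$, which is predictable. Define $\tilde R$ and $\bar R$ by the same recursion with $\tilde\gamma$ and $\bar\gamma$, started from zero at time $k$.

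On $\mathcal E$ we have $R_n-\tilde R_n=a_{k,n}N_k/\sqrt{V_n}$. This tends to zero in probability, since $V_n\ge(n-k)a_{k,n}^2$ and $\mathbb E\|N_k\|^2\le k\operatorname{tr}\Sigma$.

Once $\epsilon\le1/2$ and $\bar\gamma_t\le1/2$,
$$\big|\sqrt{1-\tilde\gamma_t}-\sqrt{1-\bar\gamma_t}\big|\le\epsilon\bar\gamma_t,\qquad\big(\sqrt{\tilde\gamma_t}-\sqrt{\bar\gamma_t}\big)^2\le\epsilon^2\bar\gamma_t,\qquad\mathbb E\|\bar R_t\|^2\le\operatorname{tr}\Sigma .$$
Subtract the two recursions and use $\|x+y\|^2\le(1+\bar\gamma_t/4)\|x\|^2+(1+4/\bar\gamma_t)\|y\|^2$ on the predictable part. This gives
$$\mathbb E\|\tilde R_t-\bar R_t\|^2\le(1-\bar\gamma_t/4)\,\mathbb E\|\tilde R_{t-1}-\bar R_{t-1}\|^2+6\epsilon^2\bar\gamma_t\operatorname{tr}\Sigma .$$
By induction, $\mathbb E\|\tilde R_n-\bar R_n\|^2\le24\epsilon^2\operatorname{tr}\Sigma\to0$.

Finally, $\bar R_n$ is a deterministic weighted sum of the $\xi_t$ whose largest weight tends to zero. Its squared weights sum to $1-\prod_{k<t\le n}(1-\bar\gamma_t)$. This tends to one, because $V_t\le t$ eventually forces $\bar\gamma_t\ge1/(2t)$, and $n/k\to\infty$. The Lindeberg and projection arguments of Section 5.1 give $\bar R_n\xrightarrow{d}G$. ∎

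### 5.3 Proof of Theorem 3

We have $\|\xi_i\|\le2\sqrt\kappa$ and $|\langle\mu,\xi_i\rangle|\le2\kappa$. For integers $j\ge1$ and $0\le l\le\log_2j$, consider the martingale
$$M_t^{j,l}=e^{-r_j/2}\sum_{i\le t}w_i\xi_i\,\mathbf 1\{Q_i\le e^{r_j},\ w_i^2\le2^{-l}e^{r_j}\}.$$
Its coefficients are predictable, are at most $2^{-l/2}$, and have squares summing to at most one. Apply (4) with $x=x_j$ to $M^{j,l}$ and to $\langle\mu,M^{j,l}\rangle$. The probability that any of these bounds fails is at most
$$\sum_{j\ge1}4(1+\log_2j)e^{-x_j}=\frac\alpha2\sum_{j\ge1}\frac1{j(1+\log_2j)^2}\le\frac{\alpha\pi^2}{12}<\alpha,$$
where we summed over dyadic blocks.

Suppose that none fails. Given $t$, take $j$ as in the definition of $\beta_t$, and take $l=\lfloor\log_2\min(V_t,j)\rfloor$. All indicators with $i\le t$ equal one, since $w_i^2\le Q_t/V_t$. Also $2^{-l/2}/3\le1/(2\sqrt{\min(V_t,j)})$. Hence
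$$|\langle\mu,R_t\rangle|\le\beta_t(\nu,2\kappa),\qquad\|R_t\|\le\beta_t(\operatorname{tr}\Sigma,2\sqrt\kappa).\tag{10}$$
Because $\beta_t(\operatorname{tr}\Sigma,2\sqrt\kappa)^2\ge\operatorname{tr}\Sigma$, identity (1) gives $|S_t-u_t|\le\varepsilon_t$.

For the second claim, note that $j\to\infty$, $r_j-r_{j-1}\le1/\log(j+2)$ and $x_j\sim\log A_t$. If $\log A_t=o(V_t)$, then $\beta_t(v,b)\sim\sqrt{2v\log A_t}$ for $v>0$, and $\delta_t\log A_t\to0$. This gives the asymptotic form of $\varepsilon_t$.

Since (10) is available for every $\alpha$, we have $\|R_t\|^2=O(\log A_t)$ almost surely. The last term of (1) is therefore $o(\varepsilon_t)$. The martingale $\langle\mu,M_t\rangle$ has predictable variation $\nu Q_t$ and increments bounded by $2\kappa\sqrt{Q_t/V_t}$. Stout's theorem, applied with both signs, yields $\limsup|\langle\mu,R_t\rangle|/\sqrt{2\nu\log A_t}=1$ almost surely. ∎

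### 5.4 Proof of Theorem 4

**Recursions.** Write $d_t=1-\lambda_t$, $e_t=N_t/W_t$, $g_t=-\nabla\bar Y_t$, $W_t'=\nabla W_t$, $N_t'=\nabla N_t$ and $\chi_t=W_t'/W_t^2$. Differentiating $W_t=\lambda_{t-1}W_{t-1}+1$ and $N_t=\lambda_{t-1}N_{t-1}+\xi_t$ gives
$$W_t'=\sum_{s<t}a_{s+1,t}W_s,\qquad N_t'=\sum_{s<t}a_{s+1,t}N_s,\qquad g_t=\chi_tN_t-N_t'/W_t.\tag{11}$$
For $t\ge2$, differentiating $e_t=e_{t-1}+(\xi_t-e_{t-1})/W_t$ and rewriting (2) give
$$g_t=(1-1/W_t)g_{t-1}+\chi_t(\xi_t-e_{t-1}),\qquad\Delta_t=2\eta\langle g_{t-1},\xi_t-e_{t-1}\rangle.\tag{12}$$
Let $W_t^*=\max_{s\le t}W_s$. By (11), $W_t'\le W_tW_t^*$. Differentiating the weights directly gives $W_t'\ge\sum_i(t-i)a_{i,t}\ge(W_t^2-W_t)/2$. Thus
$$\tfrac12(1-1/W_t)\le\chi_t\le W_t^*/W_t.\tag{13}$$

**A good event.** Put $\Lambda=\log n$, which is large when $\omega$ is small. Let $z_t=\ell_2-\lambda_t$, and let $\phi$ be a unit eigenvector of $\Sigma$ for $\sigma_1$. For $2\le i\le n$, consider the following real martingale differences $D_i$, with predictable bounds $b_i$ on $|D_i|$:

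- $\langle h_i,\xi_i\rangle$, with $b_i=2\sqrt\kappa\|h_i\|$, where $h_i$ is one of $g_{i-1}$, $z_{i-1}g_{i-1}$, $\lambda_{i-1}N_{i-1}$, $N_i'$ and $\chi_i\langle\phi,g_{i-1}\rangle\phi$;
- $\|\xi_i\|^2-\operatorname{tr}\Sigma$ and $\langle\phi,\xi_i\rangle^2-\sigma_1$, with $b_i=4\kappa$;
- $\langle g_{i-1},\xi_i\rangle^+$ minus its conditional mean, with $b_i=2\sqrt\kappa\|g_{i-1}\|$.

By (11) and (13), $b_i\le Cn^2$ in each case. Let $\mathcal G$ be the event that, for all these sequences and all intervals $I$ of indices up to $n$,
$$\Big\|\sum_{i\in I}\xi_i\Big\|\le\Lambda\sqrt{|I|},\qquad\Big|\sum_{i\in I}D_i\Big|\le\Lambda\Big(1+\sum_{i\in I}b_i^2\Big)^{1/2}.\tag{14}$$
The first inequality is controlled by (3). For the second we use the Gaussian mixture argument of de la Peña et al. (2004). With $D=\sum_ID_i$ and $b^2=\sum_Ib_i^2$, Hoeffding's lemma gives $\mathbb Ee^{yD-y^2b^2/2}\le1$. Integrating over a standard normal $y$ gives
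$$\mathbb E\big[(1+b^2)^{-1/2}e^{D^2/(2+2b^2)}\big]\le1,$$
so each instance fails with probability at most $Cn^3e^{-\Lambda^2/2}$. Altogether, $\mathbb P(\mathcal G^c)\le Cn^5e^{-c\Lambda^2}\le1/n$.

From now on we argue on $\mathcal G$. We have
$$N_t=\int_0^1\sum_{i\le t:\,a_{i,t}>y}\xi_i\,dy.\tag{15}$$
Each index set here is an interval, and the lengths integrate to $W_t$. Jensen's inequality, followed by Cauchy–Schwarz in (11), gives
$$\|N_t\|\le\Lambda\sqrt{W_t},\qquad\|N_t'\|\le\Lambda\sqrt{W_tW_t'},\qquad\|e_t\|\le\frac\Lambda{\sqrt{W_t}},\qquad\|g_t\|\le\frac{2\Lambda W_t^*}{\sqrt{W_t}}.\tag{16}$$

The first lemma shows that $d_t$ cannot cross a thin band while the memory is bounded.

**Lemma 1.** *Let $\rho=\Lambda^{-3}$, $\max(1-\ell_2,d_1)\le x\le\rho$, $Hx\ge1$ and $\eta H\Lambda^8\le x$. If $2\le t\le n$, and $W_i\le H$ and $d_i\le(1+\rho)x$ for all $i<t$, then $d_t\le(1+\rho)x$.*

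*Proof.* Suppose not, and let $s<t$ be the last time with $d_s\le x$. For $s<i\le t$ we have $d_i>1-\ell_2$, so $d_i\le d_{i-1}+\Delta_i$. Hence
$$\rho x<\sum_{s<i\le t}\Delta_i.\tag{17}$$

For $i<t$ we have $W_i\ge c\min(i,1/x)$ and $W_i^*\le\min(i,H)$. By (16),
$$\|g_i\|\le C\Lambda H\sqrt x,\qquad|\langle g_i,e_i\rangle|\le C\Lambda^2Hx .$$
Let $m=\lceil10\Lambda/x\rceil$. By (14), the terms of (17) with $i\le s+2m$ sum to at most $C\eta H\Lambda^3$.

Suppose that $J=t-s-2m>0$ terms remain. We have $x<d_i\le(1+\rho)x$ for $s<i<t$, and $(1-x)^m\le n^{-10}$. Summing geometric series gives $xW_i=1+O(\rho)$ for $s+m\le i\le t$. Then (11) gives $x^2W_i'=1+O(\rho)$ for $s+2m\le i\le t$. On the latter range, put
$$F_i=x\|N_i\|^2,\qquad\tilde F_i=x^2\langle N_i',N_i\rangle .$$
By (11) and (16), both are $O(\Lambda^2)$, and
$$\|N_i\|+x\|N_i'\|+\|g_i\|\le C\Lambda/\sqrt x,\qquad\langle g_i,e_i\rangle=F_i-\tilde F_i+O(\rho\Lambda^2).$$
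They satisfy the exact recursions
$$F_i=\lambda_{i-1}^2F_{i-1}+2x\langle\lambda_{i-1}N_{i-1},\xi_i\rangle+x\|\xi_i\|^2,$$
$$\tilde F_i=\lambda_{i-1}^2\tilde F_{i-1}+x\lambda_{i-1}F_{i-1}+x^2\langle N_i',\xi_i\rangle .$$
Sum these over $s+2m<i\le t$ and divide by $2x$. Using $1-\lambda_{i-1}^2=2x(1+O(\rho))$ and (14), we obtain
$$\sum F_{i-1}=\tfrac12J\operatorname{tr}\Sigma+O(E),\qquad\sum\tilde F_{i-1}=\tfrac12\sum F_{i-1}+O(E),$$
where $E=\Lambda^2(\rho J+\sqrt{J/x}+1/x)$. Also $\sum\langle g_{i-1},\xi_i\rangle=O(E)$. Since $\rho\Lambda^2$ is small, maximizing over $J$ shows that the remaining terms of (17) sum to at most
$$2\eta\big(-\tfrac14J\operatorname{tr}\Sigma+CE\big)\le C\eta\Lambda^4/x\le C\eta H\Lambda^4 .$$
Thus (17) implies $\Lambda^{-3}x<C\eta H\Lambda^4\le C\Lambda^{-4}x$, which is false for large $\Lambda$. ∎

The second lemma shows that an overly long memory would create enough gradient noise to force forgetting.

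**Lemma 2.** *Let $H=\Lambda^{13}/\omega$ and $x=\omega\Lambda^{21}\le\Lambda^{-3}$. If $t\le n$, and $W_i\le H$ and $d_i\le2x$ for all $i<t$, then $W_t\le H$.*

*Proof.* Suppose that $W_t>H$. Then $t>H$. Since $(1-\ell_2)W_t\le1$, we also have $1-\ell_2\le\omega/2$, and so $\eta H^2\ge\Lambda^{26}/4$.

Put $h=\lfloor H/8\rfloor$ and $t_0=t-4h$. The identity $W_{i+1}-W_i=1-d_iW_i$ shows that $W_i\ge H/2$ on $[t_0,t)$. As $W_t>W_{t_0}$, it also shows that $\sum_{t_0\le i<t}d_iW_i\le4h$. Together with (13) and (16), this gives, on $[t_0,t)$,
$$\sum d_i\le1,\qquad\tfrac14\le\chi_i\le2,\qquad\|g_i\|\le C\Lambda\sqrt H,\qquad\|e_i\|\le C\Lambda/\sqrt H.\tag{18}$$

*Step 1: the derivative is large.* Let $y_i=\langle\phi,g_i\rangle$ and $\mathcal Y=\sum_{i=t_0}^{t_0+2h}y_i^2$. By (12) and (18),
$$y_i=y_{i-1}+\chi_i\langle\phi,\xi_i\rangle+O(\Lambda/\sqrt H).$$
Therefore
$$y_i^2-y_{i-1}^2\ge2\chi_iy_{i-1}\langle\phi,\xi_i\rangle+\frac{\langle\phi,\xi_i\rangle^2}{32}-\frac{C\Lambda|y_{i-1}|}{\sqrt H}-\frac{C\Lambda^2}H .$$
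Choose $t_1\in[t_0+h,t_0+2h]$ with $y_{t_1}^2\le\mathcal Y/h$, and sum over $t_0<i\le t_1$. By (14) and Cauchy–Schwarz, $cH\le\mathcal Y/h+C\Lambda\sqrt{\mathcal Y}$. Hence $\mathcal Y\ge cH^2\Lambda^{-2}$.

*Step 2: the positive steps are large.* By (18), there is $t_2\in[t_0+3h,t)$ with $z_{t_2}\le d_{t_2}\le1/h$. The remaining sums run over $t_0<i\le t_2$.

A centred variable $Z$ with $|Z|\le b$ satisfies $\mathbb EZ^+\ge\mathbb EZ^2/(2b)$. Since $\langle\Sigma g_i,g_i\rangle\ge\sigma_1y_i^2$, (14) and (18) give
$$\sum\langle g_{i-1},\xi_i\rangle^+\ge\frac{c\mathcal Y}{\Lambda\sqrt H}-C\Lambda^2H .$$
Now $|\langle g_i,e_i\rangle|\le C\Lambda^2$ and $H\ge\Lambda^{13}$, so $\sum\Delta_i^+\ge c\eta H^{3/2}\Lambda^{-3}$. By Cauchy–Schwarz,
$$\sum(\Delta_i^+)^2\ge c\eta^2H^2\Lambda^{-6}.\tag{19}$$

*Step 3: the positive steps are small.* Since $d_i\le2x<1-\ell_1$, we have $z_i=(z_{i-1}+\Delta_i)^+$. Consequently,
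$$z_i^2\ge z_{i-1}^2+2z_{i-1}\Delta_i+(\Delta_i^+)^2 .$$
This is an equality for $\Delta_i\ge0$, and otherwise it follows from convexity of $y\mapsto(y^+)^2$. We have $\sum z_{i-1}\le1$ and $\sum z_{i-1}^2\le2x$. By (14) and (18),
$$\sum(\Delta_i^+)^2\le z_{t_2}^2-2\sum z_{i-1}\Delta_i\le CH^{-2}+C\eta\Lambda^2\sqrt{Hx}.$$
Compare this with (19) and divide by $\eta$. As $\eta H^2\ge\Lambda^{26}/4$ and $Hx=\Lambda^{34}$, we get $c\Lambda^{20}\le C\Lambda^{19}$, a contradiction. ∎

**Completion of the proof.** Take $H$ and $x$ as in Lemma 2. Since $\omega\Lambda^{24}\le1$ and $\eta\le\omega^2$, they satisfy the conditions of both lemmas. Initially $W_1=1$ and $d_1\le x$. By induction, $W_t\le H$ and $d_t\le(1+\Lambda^{-3})x$ for all $t\le n$. The bound on $d_t$ implies $V_t\ge c\min(t,1/x)$, which proves (8).

For the last claim, fix $s$ and take $n=\lfloor\exp(\omega^{-1/24})\rfloor$. On $\mathcal G$, each clock increment up to time $n$ is at least $1/H\ge\omega^2$. So eventually $A_n>r+s$ and $\tau(r+s)\le n$. Also $A_t\le\log t+2t\log(1/\ell_1)$, so $\tau(r+s)\to\infty$. Since $x\le\Lambda^{-3}\to0$, (8) gives $V_{\tau(r+s)}\to\infty$ in probability. ∎

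### 5.5 Proof of Theorem 5

**Part 3.** Apply Lemma 1 with $x=1/H=1-\ell_2$. The bound $W_t\le H$ is automatic, so on $\mathcal G$ we have $x\le d_t\le(1+\Lambda^{-3})x$ for all $t\le n$. With $v_t=\sum_{j=0}^{t-1}\ell_2^{2j}$, the geometric series formula gives $v_t/(1+\Lambda^{-3})\le V_t\le v_t$. Theorem 2 applies with $k=\lfloor\sqrt n\rfloor$.

**Comparison with a constant factor.** For the other two parts, put $\ell=\lambda_1$ and $\rho=n\sqrt\eta$. Assume that $n(1-\ell)\le C$ and $\rho<1/2$.

Consider the auxiliary gradient rule whose projection interval is $[\ell_1,\ell_2]\cap[\ell-\rho/n,\ell+\rho/n]$. Unless stated otherwise, quantities refer to this rule. A superscript $0$ means that they are evaluated with $\lambda_t\equiv\ell$. Now set
$$z_t=\ell-\lambda_t,\qquad \zeta_t=\sum_{2\le i\le t}\Delta_i^0 .$$
On the event $\mathcal E=\{\max_{t\le n}|z_t|<\rho/n\}$, the auxiliary and original rules agree up to time $n$.

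Let $\Xi_t=\max_{j\le t}\|\xi_1+\cdots+\xi_j\|$. For $t\le n$ all weights are bounded below, so $V_t\asymp W_t\asymp t$. By (11) and (15), the quantities
$$W_t/t,\qquad V_t/t,\qquad W_t'/t^2,\qquad N_t/\Xi_t,\qquad N_t'/(t\Xi_t)$$
are bounded, with the convention $0/0=0$. Each differs from its constant-factor version by $O(\rho)$. For example, $N_t-N_t^0=-\sum_{s<t}\ell^{t-1-s}z_sN_s$ with $|z_s|\le\rho/n$, and the other recursions are subtracted in the same way. Hence
$$\|g_t\|+t\|e_t\|\le C\Xi_t,\qquad\|g_t-g_t^0\|+t\|e_t-e_t^0\|\le C\rho\,\Xi_t .$$

Write $\|\cdot\|_m$ for the $L^m$ norm. By (3), $\|\Xi_t\|_{12}\le C\sqrt t$. Burkholder's inequality and (12) then give
$$\Big\|\max_{t\le n}\Big|\sum_{i=2}^t\Delta_i\Big|\Big\|_6\le C\eta n=\frac{C\rho^2}n,\qquad\Big\|\max_{t\le n}\Big|\sum_{i=2}^t\Delta_i-\zeta_t\Big|\Big\|_6\le\frac{C\rho^3}n.\tag{20}$$
If $z_t>0$ and $s<t$ is the last time with $z_s\le0$, then $z_t\le\sum_{s<i\le t}\Delta_i$. The case $z_t<0$ is symmetric. Therefore
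$$\Big\|\max_{t\le n}|z_t|\Big\|_6\le C\rho^2/n,\qquad\mathbb P(\mathcal E^c)\le C\rho^6.\tag{21}$$

**Part 1.** Here $n(1-\ell)=O(1)$ and $\rho\to0$. With probability tending to one, the original rule satisfies $V_t/V_t^0=1+O(\rho)$ for all $t\le n$. Apply Theorem 2 with $v_t=V_t^0$ and $k=\lfloor\sqrt n\rfloor$.

**Part 2.** Take $n=\lfloor\rho_0/\sqrt\eta\rfloor$ and $\ell=1-1/n$, where $\rho_0<\min(1,\sqrt{c_1})/2$ is a small positive constant. The constants $c,C$ below do not depend on $\rho_0$. Then $n\asymp1/\omega$, $\rho\to\rho_0$ and $1-\ell_2\le1/(2n)$. For large $n$, no projection acts on $\mathcal E$. By (20), (21) and Hölder's inequality,
$$\|\ell^2-\lambda_s^2-2\ell\zeta_s\|_2\le C\rho^3/n,\qquad\|\zeta_s\|_2\le C\rho^2/n\qquad(s\le n).\tag{22}$$

Let $q(x)=\langle\Gamma x,x\rangle$, where $\Gamma=\mu\otimes\mu$ if $\nu>0$ and $\Gamma=I$ if $\nu=0$. In both cases $\operatorname{tr}(\Gamma\Sigma^2)>0$. We show that $\mathbb Eq(R_n)$ stays below $\mathbb Eq(G)$.

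Put $D_t=q(N_t)-V_t\,\mathbb Eq(G)$. Then $\mathbb ED_1=0$ and $\mathbb E[D_t\mid\mathcal F_{t-1}]=\lambda_{t-1}^2D_{t-1}$. Iterating this and the recursion for $V_t$ gives
$$\mathbb ED_n=-\sum_{s<n}\ell^{2(n-1-s)}\mathbb E[(\ell^2-\lambda_s^2)D_s],\qquad V_n^0-V_n=\sum_{s<n}\ell^{2(n-1-s)}(\ell^2-\lambda_s^2)V_s .$$
Since $q(R_n)-\mathbb Eq(G)=D_n/V_n$, it follows that
$$\mathbb Eq(R_n)-\mathbb Eq(G)=-\frac1{V_n^0}\sum_{s<n}\ell^{2(n-1-s)}\,\mathbb E\Big[(\ell^2-\lambda_s^2)\Big(D_s-\frac{V_s}{V_n}D_n\Big)\Big].$$
The last factor is $O(n)$ in $L^2$, and it differs from its constant-factor version by $O(\rho n)$ in $L^2$. We also have $\mathbb E[D_n^0\mid\mathcal F_s]=\ell^{2(n-s)}D_s^0$ and $V_n^0-\ell^{2(n-s)}V_s^0=V_{n-s}^0$. With (22), this yields
$$\mathbb Eq(R_n)-\mathbb Eq(G)=-\frac2{(V_n^0)^2}\sum_{s<n}\ell^{2(n-s)-1}V_{n-s}^0\,\mathbb E[\zeta_sD_s^0]+O(\rho^3).\tag{23}$$

Fix $s$. By (12), $\zeta_s=2\eta\sum_{j,k\le s}\alpha_{jk}\langle\xi_j,\xi_k\rangle$ with deterministic $\alpha_{jk}$. The coefficient of each $\xi_j$ is $O(1)$ in $g_i^0$ and $O(1/i)$ in $e_i^0$, so $\sum_j|\alpha_{jj}|\le Cn$. With $f_j=\ell^{s-j}$, independence gives
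$$\mathbb E[\zeta_sD_s^0]=\operatorname{Cov}\big(\zeta_s,q(N_s^0)\big)=4\eta\operatorname{tr}(\Gamma\Sigma^2)\sum_{j,k}\alpha_{jk}f_jf_k+O(\eta n).$$
The double sum equals $\sum_{i=2}^s\hat g_{i-1}(f_i-\hat e_{i-1})$, where $\hat g$ and $\hat e$ solve the constant-factor recursions with the scalar inputs $f_j$ in place of $\xi_j$.

These inputs increase by at least $c/n$ per step, so $f_i-\hat e_{i-1}\ge ci/n$ for $2\le i\le s$. By (12) and (13), $\hat g_1=0$ and
$$\hat g_i=\sum_{j=2}^i\ell^{i-j}\frac{W_j^0}{W_i^0}\chi_j^0(f_j-\hat e_{j-1})\ge\frac{ci^2}n\qquad(2\le i\le s).$$
Thus $\mathbb E[\zeta_sD_s^0]\ge\eta(cs^4/n^2-Cn)$. Substituting in (23) gives
$$\limsup\mathbb Eq(R_n)\le\mathbb Eq(G)-c\rho_0^2+C\rho_0^3.\tag{24}$$

Finally, for the original rule define $\Theta=(S_n-u_n)^2/(4\delta_n)$ if $\nu>0$, and $\Theta=(S_n-\|\mu\|^2)/\delta_n$ if $\nu=0$. Suppose that (6) holds, so that $\Theta\xrightarrow{d}q(G)$. The auxiliary $R_n$ is bounded in $L^2$, so (1) gives $\Theta=q(R_n)+o_{\mathbb P}(1)$ on $\mathcal E$. For each fixed $b>0$,
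$$\mathbb E[\Theta\wedge b]\le\mathbb Eq(R_n)+o(1)+\|\Theta\wedge b\|_2\,\mathbb P(\mathcal E^c)^{1/2}.$$
Let $n\to\infty$ and then $b\to\infty$. By (21) and (24),
$$\mathbb Eq(G)\le\mathbb Eq(G)-c\rho_0^2+C\rho_0^3 .$$
This is false when $\rho_0$ is small enough, so (6) fails. ∎
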